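\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Reciprocity in Meshed Distribution Grids:\\ A short proof of the sign rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse covariance matrix of bus voltages carries the topology of a power grid. Deka, Talukdar, Chertkov and Salapaka proved that, in a grid without triangles, two buses share a line exactly when the sum of their magnitude and phase entries in this matrix is negative. This article gives a short proof of their theorem in its full generality. The inverse covariance of the voltages is itself a covariance, namely that of the injections of the same grid when it is driven by fictitious voltages that are uncorrelated across buses. The sign rule then follows from the formula for the covariance of two sums, with no explicit matrix inverse and no block expansion. The same formula detects line changes and identifies the lines at the substation.
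\end{abstract}

\section{Introduction}
A distribution grid is reconfigured by opening and closing switches, many of which are not monitored. Its operator may therefore have to infer the energized lines from voltage measurements, without knowing impedances or load statistics. Meshed operation makes this harder, since methods that search for a tree no longer apply.

The main result of \cite{meshed}, Theorem~4 there, solves the problem under linearized power flow for every grid whose cycles have length greater than three. One inverts the joint covariance matrix of voltage magnitudes and phases, adds its two diagonal blocks, and reads the lines off the negative entries. We call this the \emph{sign rule}. Our purpose is to simplify its proof.

\subsection{Prior Work}
Signs in the inverse voltage covariance were used by Bolognani et al.\ \cite{bolognani} for radial grids with a common resistance-to-reactance ratio. The rule for meshed grids with arbitrary ratios appears in \cite{meshed} and in its conference version \cite{bulk}. Later work treats buses without injections \cite{underexcited} and, when the injection covariance is known, networks with triangles \cite{rayas}. The area is surveyed in \cite{tutorial}.

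The only proof of the general sign rule that we know is that of \cite{meshed,bulk}. It has four steps:
\begin{enumerate}
\item invert the injection covariance explicitly, using one determinant per bus;
\item expand each block of the inverse voltage covariance into four matrix products;
\item add the two diagonal blocks, whereupon the terms that mix active and reactive power cancel;
\item examine buses at distance one, two, and at least three.
\end{enumerate}

Two ingredients of our argument come from elsewhere. The complex form of the linearized flow equations is used in \cite{multiphase}, where it yields the complex covariance of the actual voltages. Regarding an inverse covariance as the covariance of dual variables is a classical device in multivariate statistics; see, e.g., \cite{dempster}.

\subsection{Contribution}
We observe that, because the grid is reciprocal (its flow matrix is symmetric), the dual variables obey the flow equations of the \emph{same} grid, with the statistical roles of voltage and injection exchanged. This removes Steps 1--3. The sum of the two diagonal blocks becomes the real part of a covariance of complex injections, and the terms that had to cancel are never formed. The resulting identity is equivalent to the one in \cite{meshed,bulk}, and the closing inspection of signs is theirs, here in two cases. The new part is the route to that identity. No result of the cited papers is assumed.

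Section~\ref{sec:model} sets up the model, and Section~\ref{sec:sign} proves the sign rule. Section~\ref{sec:change} deduces change detection. Section~\ref{sec:limits} comments on estimation errors and triangles, and Section~\ref{sec:end} concludes.

\section{Grid Model and Linear Power Flow}\label{sec:model}
The grid is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ on buses $0,1,\dots,N$, where $0$ is the reference bus (the substation). A \emph{triangle} is a cycle of length three. Line $(ij)$ has resistance $r_{ij}\ge0$ and reactance $x_{ij}\ge0$, not both zero. With $\hat i^2=-1$, its weight is
\[
y_{ij}=g_{ij}+\hat i\beta_{ij}=1/(r_{ij}-\hat i x_{ij}).
\]
Write $a\cdot b=\re(a\bar b)$ for the dot product of two complex numbers viewed as vectors in the plane. All weights lie in the closed first quadrant, so \emph{any two weights have a nonnegative dot product}.

Let $Y=H_g+\hat iH_\beta$ be the weighted Laplacian with the row and column of bus $0$ deleted. Thus $Y_{ii}=\sum_{l:(il)\in\mathcal E}y_{il}$, while for $i\ne j$ the entry $Y_{ij}$ is $-y_{ij}$ if $(ij)\in\mathcal E$ and zero otherwise.

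\textbf{Linear Coupled Power Flow (LC-PF) model:} Let $v,\theta\in\mathbb R^N$ be the voltage magnitudes and phases relative to bus $0$, and $p,q\in\mathbb R^N$ the active and reactive injections. The model of \cite{meshed} is $p+\hat iq=Y(v-\hat i\theta)$, or in real form
\begin{equation}\label{eq:flow}
\begin{bmatrix}p\\q\end{bmatrix}=H\begin{bmatrix}v\\\theta\end{bmatrix},
\qquad
H=\begin{bmatrix}H_g&H_\beta\\H_\beta&-H_g\end{bmatrix}.
\end{equation}
The matrix $H$ is symmetric and invertible.\footnote{Invertibility is part of the model in \cite{meshed}. To check it, suppose $Yu=0$ and set $u_0=0$. Then $0=\bar u^TYu=\sum_{(ij)\in\mathcal E}y_{ij}|u_i-u_j|^2$. Add real and imaginary parts. Since $g_{ij}+\beta_{ij}>0$ and $\mathcal G$ is connected, $u=0$.}

\textbf{Assumption 1:} The pairs $(p_k,q_k)$, $1\le k\le N$, have zero mean, are uncorrelated with one another, and have nonsingular $2\times2$ covariance matrices $S_k$.

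In other words, the injection covariance $\Sigma_{(p,q)}$ is positive definite, and block diagonal when coordinates are grouped by bus. The variables $p_k$ and $q_k$ may be correlated and need not be Gaussian. Nonsingularity is exactly what is needed for the voltage covariance $\Sigma_{(v,\theta)}=H^{-1}\Sigma_{(p,q)}H^{-1}$ to have an inverse,
\begin{equation}\label{eq:inverse}
\Sigma_{(v,\theta)}^{-1}=H\,\Sigma_{(p,q)}^{-1}H
=\begin{bmatrix}J_{vv}&J_{v\theta}\\J_{\theta v}&J_{\theta\theta}\end{bmatrix}.
\end{equation}
The last equality names its $N\times N$ blocks. We put
\[
M=J_{vv}+J_{\theta\theta}.
\]

\section{Topology Estimation using Reciprocity}\label{sec:sign}
In the actual grid, uncorrelated injections produce the voltages. The proof lets uncorrelated voltages produce the injections.

\begin{theorem}[{\cite[Theorem 4]{meshed}}]\label{thm:sign}
Let Assumption 1 hold, and let $\mathcal G$ have no triangle. For distinct non-reference buses $i$ and $j$, we have $M(i,j)<0$ if and only if $(ij)\in\mathcal E$.
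\end{theorem}

\begin{proof}
Apply to the grid fictitious zero-mean voltages $(v',\theta')$ with covariance $\Sigma_{(p,q)}^{-1}$. They are uncorrelated across buses, because the inverse of a block diagonal matrix is block diagonal. Since $H$ is symmetric, the injections $(p',q')$ that they produce in \eqref{eq:flow} have covariance $H\Sigma_{(p,q)}^{-1}H$, which is the matrix \eqref{eq:inverse}.

Put $u=v'-\hat i\theta'$, $s=p'+\hat iq'=Yu$ and $w_k=\E|u_k|^2>0$. As $\E[u_k\bar u_l]=0$ for $k\ne l$,
\begin{equation}\label{eq:key}
\begin{split}
M(i,j)&=\E[p'_ip'_j+q'_iq'_j]\\
&=\re\E[s_i\bar s_j]=\sum_{k=1}^Nw_k\,Y_{ik}\cdot Y_{jk}.
\end{split}
\end{equation}

If $(ij)\notin\mathcal E$, only common neighbors $k$ of $i$ and $j$ contribute, and each gives $w_k\,y_{ik}\cdot y_{jk}\ge0$.

If $(ij)\in\mathcal E$, there is no common neighbor, so only $k=i$ and $k=j$ contribute. The term $k=i$ is
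\[
-w_i\sum_{l:(il)\in\mathcal E}y_{il}\cdot y_{ij}\le-w_i|y_{ij}|^2<0,
\]
and the term $k=j$ is negative by symmetry.
\end{proof}

Remark: The derivation of \eqref{eq:key} is valid for every connected grid, and also for $i=j$. The weight $w_k=\operatorname{tr}(S_k^{-1})$ depends only on the injection statistics at bus $k$. One cannot get \eqref{eq:key} by inverting the complex covariance of the actual voltages $v-\hat i\theta$ instead. That produces the weights $1/\operatorname{tr}S_k$, and hence a different matrix.

The proof of the sign rule is complete, and the rest of the article records consequences of \eqref{eq:key}. The first concerns the lines at the substation. Theorem~\ref{thm:sign} does not cover them, since bus $0$ has no row in $M$.

\begin{corollary}\label{cor:root}
Under the hypotheses of Theorem~\ref{thm:sign}, $(0i)\in\mathcal E$ if and only if $\sum_{j=1}^NM(i,j)>0$.
\end{corollary}
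\begin{proof}
Give absent lines weight zero. Column $k$ of $Y$ sums to $y_{0k}$, so \eqref{eq:key} gives
\[
\sum_{j=1}^NM(i,j)=w_i\,Y_{ii}\cdot y_{0i}-\sum_{k\ne0,i}w_k\,y_{ik}\cdot y_{0k}.
\]
If $(0i)\notin\mathcal E$, the first term on the right vanishes and the total is at most zero. If $(0i)\in\mathcal E$, the last sum vanishes because there is no triangle, and the first term is at least $w_i|y_{0i}|^2>0$.
\end{proof}

Algorithm~\ref{alg:sign} adds this test to the sign-based algorithm of \cite{meshed}. With the exact inverse covariance and $\tau=0$, it returns every line of a grid without triangles.

\begin{algorithm}
\caption{Sign Rule with Substation Lines}\label{alg:sign}
\textbf{Input:} $\Sigma_{(v,\theta)}^{-1}$ and a threshold $\tau\ge0$\\
\textbf{Output:} The line set $\mathcal E$
\begin{algorithmic}[1]
\State Form $M=J_{vv}+J_{\theta\theta}$.
\State Report $(ij)$ for each $i<j$ with $M(i,j)<-\tau$.\label{step:pairs}
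\State Report $(0i)$ for each $i$ with $\sum_jM(i,j)>\tau$.
\end{algorithmic}
\end{algorithm}

\textbf{Computational Complexity:} Each entry of $M$ is used a bounded number of times, so the cost is $O(N^2)$ once the input is available.

\section{Detection of Line Changes}\label{sec:change}
The diagonal of \eqref{eq:key} gives the change detection result of \cite{meshed}. Triangles are allowed here.

\begin{theorem}[{cf.\ \cite[Theorem 5]{meshed}}]
Let Assumption 1 hold. Add a line $(ab)$ to $\mathcal G$, keeping the other lines and $\Sigma_{(p,q)}$ fixed. For a non-reference bus $i$, the entry $M(i,i)$ increases strictly if $i\in\{a,b\}$ and is unchanged otherwise. If instead $(ab)$ is removed and the grid stays connected, the same holds with a strict decrease.
\end{theorem}
\begin{proof}
By \eqref{eq:key}, $M(i,i)=\sum_kw_k|Y_{ik}|^2$, and the $w_k$ stay fixed. Row $i$ of $Y$ changes only if $i\in\{a,b\}$. In that case its diagonal entry gains $y_{ab}$, and $|Y_{ii}+y_{ab}|^2>|Y_{ii}|^2$ because $Y_{ii}\cdot y_{ab}\ge0$. The only other entry of the row that can change was zero before. Removal is the reverse of addition.
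\end{proof}

\section{Effect of Estimation Errors and Triangles}\label{sec:limits}
\textbf{Estimation errors:} Let $\gamma$ be the minimum of $(w_i+w_j)|y_{ij}|^2$ over lines between non-reference buses. The proof of Theorem~\ref{thm:sign} shows that $M(i,j)\le-\gamma$ on these lines and $M(i,j)\ge0$ on all other pairs. Hence Step~\ref{step:pairs} of Algorithm~\ref{alg:sign}, with $\tau=\gamma/2$, remains exact when every entry of $M$ is known with error less than $\gamma/2$. This is the threshold argument of \cite[Theorem 6]{meshed}, and $\gamma$ is an explicit lower bound on the margin $\gamma_2$ used there.

\textbf{Triangles:} The absence of triangles enters only in the last case of the proof of Theorem~\ref{thm:sign}. In any connected grid, therefore, a negative entry of $M$ is a true line, and a line between non-reference buses can be missed only if it lies in a triangle. Such a line can indeed be missed. Take the lines $(03)$, $(12)$, $(13)$, $(23)$, all with the same weight of modulus one. Then \eqref{eq:key} gives
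\[
M(1,2)=w_3-2w_1-2w_2.
\]
For $S_1=S_2=2I$ and $S_3=\frac25I$ we have $w=(1,1,5)$, so $M(1,2)=1>0$ although $(12)$ is a line. Sufficient conditions for detecting lines in triangles, under the DC flow model, are given in \cite{bulk}.

\section{Conclusion}\label{sec:end}
The inverse covariance of bus voltages is the injection covariance of the same grid under uncorrelated voltages. In that fictitious experiment, the two ends of a line respond in opposite directions to the voltage at either end, while two buses respond in the same direction to the voltage at a common neighbor. Without triangles, no pair of buses is subject to both effects, and this is the sign rule of \cite{meshed}.

The argument concerns the linear single-phase model. For the multi-phase models of \cite{multiphase}, line weights are matrices, and an extension would need a substitute for the nonnegative dot product of two weights.

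\end{document}
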